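\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill $\square$}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{step}{Step}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\Perp}{\perp\!\!\!\perp}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{\textsc{On Unbiased Tests of Independence and Goodness-of-fit in Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Independence of two random vectors is characterized by the mean of a U-statistic of degree four, and so has a strictly unbiased test based on four observations. We ask what becomes of this fact for the hypothesis that a linear model with $d$ unknown coefficients is correct and that its error is independent of the predictor. For continuous data we show that a nontrivial unbiased test exists if and only if $n\ge 2d+2$. The bound is attained by a kernel criterion that compares two regressions of cumulative sums of the responses. It needs no moments, and is positive at every alternative whose conditional characteristic functions do not vanish on an interval. Some such proviso is necessary: at no sample size is there a test that is strictly unbiased against all alternatives. Nevertheless, we construct a test that has exact size, is unbiased in finite samples and is consistent against all alternatives. Finally, if $\limsup d/n<1/2$, unbiased tests can detect an omitted regressor with power tending to one.
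\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X$ be a $d_0$-dimensional predictor and $Y$ a real response. The linear regression model states that
\begin{equation}\label{eq:model}
Y=g(X)^\T\beta+\eta,
\end{equation}
where $g(x)=(1,g_2(x),\ldots,g_d(x))^\T$ is known, $d\ge2$, and $\beta\in\R^d$ is unknown. Given independent and identically distributed observations $Z_i=(X_i,Y_i)$ $(i=1,\ldots,n)$, \citet{SS14} proposed to check the form of the regression and the independence of the error in one step, by testing
\begin{equation}\label{eq:H0}
H_0:\quad X\Perp Y-g(X)^\T\beta\ \text{ for some }\beta\in\R^d .
\end{equation}
We have left out their requirement that the error has mean zero, since the intercept absorbs the mean whenever it exists.

Their statistic is the Hilbert--Schmidt independence criterion \citep{G08} of the predictors and the least squares residuals. As the residuals are not exchangeable, it is calibrated by the bootstrap, and its guarantees are asymptotic. In finite samples the power can lie below the nominal level. With $n=100$ and six predictors, their Table~2 reports that a $5\%$ test rejects $1\%$ of the time under $H_0$, and $2\%$ or $3\%$ of the time under the four nearest alternatives. If $\beta$ were known this could be avoided, because the criterion would then have an unbiased estimator based on four observations. It is natural to ask whether \eqref{eq:H0} has a criterion of the same kind, and how many observations the unknown coefficients cost.

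Other tests of \eqref{eq:H0} and of related hypotheses also rest on large-sample theory; see \citet{XH21}, \citet{SD23} and \citet{W26}. Finite-sample results are available for hypotheses about regression coefficients under exchangeable errors. The cyclic permutation test of \citet{LB21} has exact size $\alpha$ when there are about $1/\alpha$ observations for each nuisance parameter. The conservative tests of \citet{WWW25} and \citet{Guan24} allow up to $n/2$ nuisance parameters; also see \citet{LZZ26}. These papers do not address unbiasedness or omnibus alternatives. Unbiased nonparametric tests, for problems without a regression parameter, go back to \citet{L51}. The smallest sample size that admits a nontrivial unbiased test was studied by \citet{M25}, for multinomial hypotheses described by polynomials. In \eqref{eq:H0} the error distribution is arbitrary and $\beta$ acts on it by translation, so that theory does not apply.

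In this paper we show that, for continuous data, the answer is exactly $2d+2$. The construction is easiest to see in simple linear regression. Under $H_0$ the two statistics
\begin{equation}\label{eq:three}
X_2Y_1+X_3Y_2+X_1Y_3,\qquad X_3Y_1+X_1Y_2+X_2Y_3
\end{equation}
have the same conditional distribution given the predictors: their systematic parts coincide, and they apply the same three weights to the errors. We prove that identities of this type, on $d+1$ observations, characterize $H_0$ under a mild condition. Squaring the discrepancy gives a criterion of degree $2d+2$. The main work is to show that no other construction does better. We also show that, in contrast with independence, no criterion of finite degree characterizes $H_0$ without a side condition, although an unbiased test can still be consistent against every alternative.

Section~\ref{sec:crit} recalls the link between unbiased tests and U-statistics. The criterion and the main results are in Section~\ref{sec:method}, and consistency is treated in Section~\ref{sec:cons}. Section~\ref{AppA}, Appendix A, contains two general lemmas on rearrangements, from which the lower bound follows. The remaining proofs are in Section~\ref{AppB}, Appendix B.

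\section{Unbiased tests and criteria of finite degree}\label{sec:crit}
Fix $\alpha\in(0,1)$. A test is a measurable function $\phi(Z_1,\ldots,Z_n)$ with values in $[0,1]$, and its power at a distribution $P$ of $Z=(X,Y)$ is $\E_P(\phi)$. The test is similar if its power equals $\alpha$ throughout $H_0$. It is unbiased if its power is at most $\alpha$ under $H_0$ and at least $\alpha$ otherwise. An unbiased test is strictly unbiased against $P$ if its power at $P$ exceeds $\alpha$.

By a criterion of degree $n$ we mean a functional
\[
\theta(P)=\E_P\{h(Z_1,\ldots,Z_n)\},
\]
with $h$ bounded, that is nonnegative everywhere and zero under $H_0$. This notion of degree is due to \citet{H46}. If $\theta$ is a criterion then, for small $c>0$, the test $\alpha+ch$ is similar and unbiased, and is strictly unbiased wherever $\theta>0$. Conversely, the power of a similar unbiased test, less $\alpha$, is a criterion. For the hypothesis $X\Perp Y$, the Hilbert--Schmidt independence criterion with Gaussian kernels has degree four and is positive at every alternative.

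We use the Gaussian kernel $k(u,u')=\exp(-\|u-u'\|^2)$ in all dimensions. If $(\tilde U,\tilde V)$ is an independent copy of a pair $(U,V)$ of random vectors of equal dimension, the squared maximum mean discrepancy
\begin{equation}\label{eq:mmd}
\E\{k(U,\tilde U)+k(V,\tilde V)-2k(U,\tilde V)\}
\end{equation}
is nonnegative, and vanishes exactly when $U$ and $V$ have the same distribution \citep{G12}.

\section{Method}\label{sec:method}
\subsection{The criterion}
Take a block of $N>d$ observations. Let $G$ be the $N\times d$ matrix with rows $g(X_i)^\T$, let $G^\perp$ be the orthogonal complement of its column space, and let $M$ be the orthogonal projection onto $G^\perp$. Put $S_0=0$ and $S_i=Y_1+\cdots+Y_i$, and define
\begin{align*}
U^+&=\{X_1,\ldots,X_N,\ S_N,\ M(S_1,\ldots,S_N)^\T\},\\
U^-&=\{X_1,\ldots,X_N,\ S_N,\ M(S_0,\ldots,S_{N-1})^\T\}.
\end{align*}
Thus we regress the cumulative sums on the predictors twice, with and without the current response. The last components of $U^+$ and $U^-$ differ by the ordinary residual vector. Let $\theta_N$ be \eqref{eq:mmd} for the pair $(U^+,U^-)$, and write $c_x(t)=\E(e^{\ii tY}\mid X=x)$.

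\begin{lemma}\label{lem:id}
We have $\theta_N=0$ if and only if, for almost every $(x_1,\ldots,x_N)$ and every $\xi\in\R^N$, with $\xi_{N+1}=\xi_1$,
\begin{equation}\label{eq:id}
\prod_{j=1}^N c_{x_j}(\xi_j)=\prod_{j=1}^N c_{x_j}(\xi_{j+1})\quad\text{whenever}\quad\sum_{j=1}^N(\xi_j-\xi_{j+1})g(x_j)=0 .
\end{equation}
This holds under $H_0$, so $\theta_N$ is a criterion of degree $2N$.
\end{lemma}

\noindent\textbf{Proof:} The vectors allowed in \eqref{eq:id} are $\xi_j=s+\sum_{i\ge j}r_i$ with $s\in\R$ and $r\in G^\perp$; here $\sum_i r_i=0$ because of the intercept. For these,
\[
sS_N+\sum_i r_iS_i=\sum_j\xi_jY_j,\qquad sS_N+\sum_i r_iS_{i-1}=\sum_j\xi_{j+1}Y_j .
\]
So \eqref{eq:id} says that $U^+$ and $U^-$ have the same conditional characteristic function given the predictors. Under $H_0$ we have $c_x(t)=\exp\{\ii tg(x)^\T\beta\}\E(e^{\ii t\eta})$, and \eqref{eq:id} follows. \qed

\begin{remark}
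Matching the systematic parts of cyclically shifted linear forms is the idea of \citet{LB21}. They match all the forms in an orbit of a group, so as to obtain a rank test. We match just two, which are identically distributed but in general not exchangeable. This is why one residual degree of freedom is enough.
\end{remark}

The converse of Lemma~\ref{lem:id} for the shortest blocks uses two conditions.

\begin{condition}\label{c:X}
The vector $(g_2(X),\ldots,g_d(X))$ has a Lebesgue density on $\R^{d-1}$.
\end{condition}

\begin{condition}\label{c:cf}
For almost every $x$, the function $c_x$ does not vanish identically on any interval.
\end{condition}

Condition~\ref{c:cf} involves no moments. It holds for normal, Student and stable conditional distributions. By analytic continuation it also holds if $\E(e^{aY}\mid X=x)<\infty$ for some $a=a(x)\ne0$.

\begin{theorem}\label{thm:char}
{\em (i)} Under Conditions~\ref{c:X} and \ref{c:cf}, $H_0$ holds if and only if $\theta_{d+1}=0$.

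{\em (ii)} For an arbitrary distribution of $(X,Y)$, $H_0$ holds if and only if $\theta_N=0$ for all $N>d$.
\end{theorem}

\subsection{The smallest sample size}
Let $\nu$ be a distribution of $X$ that satisfies Condition~\ref{c:X}. We say that a distribution of $(X,Y)$ is dominated if it has a density with respect to the product of $\nu$ and Lebesgue measure. Let $\mathcal P_\nu$ be the class of dominated distributions under which $g(X)$ and $Y$ are bounded. Its members satisfy both conditions above.

\begin{theorem}\label{thm:main}
{\em (i)} If $n\ge2d+2$, there is a similar unbiased test of $H_0$ that is strictly unbiased against every alternative satisfying Conditions~\ref{c:X} and \ref{c:cf}.

{\em (ii)} If $n\le2d+1$, every test that is unbiased within $\mathcal P_\nu$ has power exactly $\alpha$ at every dominated distribution.
\end{theorem}

Part (i) is immediate from Theorem~\ref{thm:char}(i) and Section~\ref{sec:crit}. By part (ii), $\theta_{d+1}$ has the least possible degree. Each unknown slope therefore adds two observations to the four of the Hilbert--Schmidt independence criterion, and simple linear regression needs six.

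\begin{remark}
The obstruction in part (ii) is not exactness of size. Nontrivial similar tests exist already for $n=d+1$: take $\alpha+c\{k(\omega,U^+)-k(\omega,U^-)\}$ for suitable $\omega$ and small $c$. What unbiasedness adds is that the derivative of the power vanishes along $H_0$. We do not assume that the test is a function of the residuals, or that its power is a sum of squares.
\end{remark}

\begin{remark}
Condition~\ref{c:X} excludes discrete and polynomial designs, for which the threshold can be different. If $X$ has two atoms $x$ and $x'$, we can compare $Y_1-Y_2$ with $Y_3-Y_4$ on the event $\{X_1=X_2=x,\ X_3=X_4=x'\}$. This gives a nontrivial criterion of degree eight, whatever the value of $d$.
\end{remark}

One might hope to remove Condition~\ref{c:cf} by taking a larger sample. This is impossible.

\begin{theorem}\label{thm:never}
For every $n$ there is a dominated alternative, with $\E(Y\mid X)=0$ and with all moments of $Y$ finite, at which every similar test and every unbiased test based on $n$ observations has power exactly $\alpha$. In particular, no criterion of finite degree is positive at all alternatives.
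\end{theorem}

\section{Consistency}\label{sec:cons}
\subsection{Fixed dimension}
The alternative in Theorem~\ref{thm:never} changes with $n$, and Theorem~\ref{thm:char}(ii) suggests using blocks of several lengths. We combine them by the device of \citet{L51}, who turned disjoint blocks into Bernoulli trials, and we evaluate the kernel at a random location, as in \citet{C15}. Suppose that $n\ge2d+2$, and let $J$ be the largest integer with $(2d+2)J^3\le n$.

\begin{step}
Form $J$ disjoint groups of $\lfloor n/J\rfloor$ observations. Cut the $j$th group into as many disjoint blocks of length $d+j$ as possible. There are at least $2J$ of them.
\end{step}
\begin{step}
For each group draw one standard normal vector $\omega_j$, of the same dimension as $U^+$. For each block in the group, toss a coin with success probability $\{1+k(\omega_j,U^+)-k(\omega_j,U^-)\}/2$.
\end{step}
\begin{step}
Apply to each group the symmetric two-sided binomial test of success probability $1/2$, randomized to have size $1-(1-\alpha)^{1/J}$. Reject $H_0$ if any of these tests rejects.
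\end{step}

\begin{theorem}\label{thm:cons}
For every $n\ge2d+2$ this test is similar and unbiased, and it is strictly unbiased against every alternative satisfying Conditions~\ref{c:X} and \ref{c:cf}. As $n\to\infty$, its power tends to one at every distribution of $(X,Y)$ that violates $H_0$.
\end{theorem}

\begin{remark}
The size, unbiasedness and consistency require no condition on the distribution of $(X,Y)$. The test is randomized and is designed to show that these three properties are compatible. We make no claim that it is as efficient as the bootstrap test.
\end{remark}

\subsection{Increasing dimension}
Theorem~\ref{thm:main} leaves open the possibility that unbiased tests have negligible power until $n$ is much larger than $2d$. We show that this is not so when the alternative is an omitted regressor $v(X)$, such as the interaction and quadratic terms in the simulations of \citet{SS14}. Let $d$, $g$, $v$ and $P$ depend on $n$. Define $M$ from the first $m=\lfloor n/2\rfloor$ observations, and write $\mathbf Y$ and $\mathbf v$ for the corresponding vectors of values $Y_i$ and $v(X_i)$. Let $\bar Y$ be the mean of $\mathbf Y$, and put $z=M\mathbf v/\|M\mathbf v\|$.

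\begin{condition}\label{c:z}
With probability tending to one $M\mathbf v\ne0$. Moreover, $|z|_\infty=\max_i|z_i|\to0$ in probability, and $\|\mathbf Y-\bar Y1\|/|z^\T\mathbf Y|=O_p(1)$.
\end{condition}

\begin{theorem}\label{thm:high}
There are tests of $H_0$, depending only on $g$, $v$ and $\alpha$, that are similar and unbiased for every $n$, and whose power tends to one whenever $\limsup d/n<1/2$ and Condition~\ref{c:z} holds.
\end{theorem}

\begin{example}
Let $Y=g(X)^\T\beta+av(X)+\eta$, where $g(X)$, $v(X)$ and $\eta$ are independent, $v(X)$ is standard normal, $a\ne0$ is fixed and $\mathrm{var}(Y)$ is bounded. Suppose that Condition~\ref{c:X} holds and that $\eta$ has a density. If $d/n\to\kappa<1/2$, then $\|M\mathbf v\|^2\sim\chi^2_{m-d}$, $|M\mathbf v|_\infty=O_p\{(\log m)^{1/2}\}$ and $z^\T\mathbf Y=a\|M\mathbf v\|+O_p(1)$, so Condition~\ref{c:z} holds. Hence the best power of an unbiased test tends to one if $\kappa<1/2$. By Theorem~\ref{thm:main}, it is eventually equal to $\alpha$ if $\kappa>1/2$.
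\end{example}

\section{Appendix A}\label{AppA}
\subsection{Two general lemmas on rearrangements}
In this section $G$ is an $n\times d$ matrix whose first column is $1$, and $p=d-1$. We identify permutations with their matrices, and write $\Gamma_i$ for the group of permutations of $\{1,\ldots,n\}$ that fix $i$. A nonempty set $S$ of rearrangements of one vector in $\R^n$ is called balanced if there are nonzero real weights $a(\zeta)$ such that
\begin{equation}\label{eq:bal}
\sum_{\zeta\in S:\ \zeta_i=t}a(\zeta)=0\qquad(i=1,\ldots,n;\ t\in\R).
\end{equation}

\begin{lemma}\label{lem:spec}
Let $F$ be a nonzero element of $L_\infty(\R^n)$. Suppose that, for every $i$ and every $\beta\in\R^d$,
\begin{equation}\label{eq:orbit}
\sum_{\pi\in\Gamma_i}F(G\beta+\pi\eta)=0\quad\text{for almost every }\eta\in\R^n .
\end{equation}
Then there is a balanced set on which $G^\T\zeta$ is constant.
\end{lemma}

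\noindent\textbf{Proof:} The spectrum of a bounded function is the support of its distributional Fourier transform. In the spectrum of $F$ choose a point $\xi$ with as many distinct coordinates as possible. Let $S$ be the set of rearrangements $\zeta$ of $\xi$ with $G^\T\zeta=G^\T\xi$.

Let $\rho$ be a radial Schwartz function whose Fourier transform equals one near the origin and is supported in the ball of radius $\epsilon$. For each rearrangement $\zeta$ of $\xi$, let $F_\zeta$ be the convolution of $F$ with $\rho(y)\exp(\ii\zeta^\T y)$. It is bounded and smooth, its spectrum lies in that of $F$ and within $\epsilon$ of $\zeta$, and $F_\xi\not\equiv0$.

For small $\epsilon$, the choice of $\xi$ forces every point in the spectrum of $F_\zeta$ to have the same ties as $\zeta$. This spectrum therefore lies in the subspace $E$ fixed by the stabilizer of $\zeta$. A compactly supported distribution carried by $E$ is annihilated by a power of any linear form that vanishes on $E$. Thus $F_\zeta$ is a polynomial on every line orthogonal to $E$, and being bounded it is constant there. If $\pi\zeta=\zeta$ then $\pi y-y$ is orthogonal to $E$, so $F_\zeta(\pi y)=F_\zeta(y)$. Consequently the function
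\[
u_\zeta(\eta)=F_\zeta(\sigma\eta),\qquad\text{where }\sigma\xi=\zeta,
\]
does not depend on the choice of the permutation $\sigma$.

Convolving \eqref{eq:orbit} in $\eta$ with $\rho(\eta)\exp(\ii\zeta^\T\eta)$ gives $\sum_{\pi\in\Gamma_i}F_{\pi\zeta}(G\beta+\pi\eta)=0$ for all $\beta$ and $\eta$. Choose a Schwartz function $w$ on $\R^d$ such that $\int w(\beta)\exp(\ii s^\T\beta)\,d\beta$ equals one near $s=G^\T\xi$, and equals zero near the other values that $G^\T$ takes on the rearrangements of $\xi$. If $\epsilon$ is small enough, integration against $w(\beta)$ retains exactly the terms with $\pi\zeta\in S$, and yields
\[
\sum_{\pi\in\Gamma_i:\ \pi\zeta\in S}F_{\pi\zeta}(\pi\eta)=0 .
\]
Replace $\eta$ by $\sigma\eta$, where $\sigma\xi=\zeta$. As $\pi$ ranges over $\Gamma_i$, the vector $\pi\zeta$ visits equally often each rearrangement with $i$th coordinate $\zeta_i$. Hence $a(\zeta)=u_\zeta(\eta)$ satisfies \eqref{eq:bal} for every $\eta$. Choose $\eta$ with $u_\xi(\eta)\ne0$, take real or imaginary parts, and discard the points of weight zero. \qed

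\begin{lemma}\label{lem:comb}
Suppose that the $np$ entries in the last $p$ columns of $G$ are algebraically independent over $\Q$. If $G^\T\zeta$ is constant on a balanced set, then $n\ge2p+4$.
\end{lemma}

The proof uses a reflection argument familiar from geometric tomography \citep{GM80}. One exceptional case needs arguments from the theory of spaces of matrices of bounded rank \citep{F62,A83}, which we give in full.

\medskip
\noindent\textbf{Proof:} Suppose that $n\le2p+3$, and let $S$ be a minimal balanced set on which $G^\T\zeta$ is constant. Let $W\subset G^\perp$ be the span of the differences of its members, and let $k=\dim W$. By \eqref{eq:bal}, for each $i$, every member of $S$ shares its $i$th coordinate with another member. If $k\le1$, some coordinate would separate the members. Hence $k\ge2$.

Suppose that $W$ has a basis with entries in a field $\mathbb K$. Each of the last $p$ columns of $G$ satisfies $k$ independent linear equations over $\mathbb K$. Comparing transcendence degrees over $\Q$, we get $np\le\mathrm{trdeg}\,\mathbb K+p(n-k)$, that is,
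\begin{equation}\label{eq:tr}
\mathrm{trdeg}\,\mathbb K\ge kp .
\end{equation}
Fix $\xi\in S$. After applying the same affine map to all coordinates of all members, we may assume that two entries of $\xi$ are $0$ and $1$. Taking $\mathbb K=\Q(\xi)$ gives $kp\le n-2\le2p+1$. So either $k=2$, or $(k,p,n)=(3,1,5)$.

\medskip
\emph{The case $k=2$.} The members of $S$ have equal norm, so they lie on a circle. Write it as $c+R(w\cos t+w'\sin t)$, where $w,w'$ is an orthonormal basis of $W$, and put $\omega=w+\ii w'$. The $j$th coordinate on the circle is $c_j+R|\omega_j|\cos(t-\arg\omega_j)$. If $\omega_j\ne0$, then \eqref{eq:bal} shows that the reflection $t\mapsto2\arg\omega_j-t$ preserves $S$. The product of two such reflections is a rotation that preserves a finite nonempty subset of the circle, and so has finite order. After rotating the basis we may therefore write $\omega_j=\rho_j\epsilon_j$, with $\rho_j$ real and $\epsilon_j$ a root of unity. Since $W$ is orthogonal to $1$ and the basis is orthonormal,
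\[
\sum_j\epsilon_j\rho_j=0,\qquad\sum_j\bar\epsilon_j\rho_j=0,\qquad\sum_j\epsilon_j^2\rho_j^2=0 .
\]
The two linear equations are independent, for otherwise all the $\epsilon_j^2$ would be equal and $w,w'$ would be collinear. They define a subspace $L\subset\C^n$ of dimension $n-2$.

Let $\mathbb K$ be generated by the algebraic numbers and the ratios of the $\rho_j$. Then $W$ has a basis over $\mathbb K$, and $\mathrm{trdeg}\,\mathbb K\le n-3$. By \eqref{eq:tr}, $n\ge5$, so $\dim L>n/2$. The nondegenerate quadratic form $\sum_j\epsilon_j^2\rho_j^2$ cannot vanish identically on a subspace of that dimension. The third equation thus gives $\mathrm{trdeg}\,\mathbb K\le n-4<2p$, contradicting \eqref{eq:tr}.

\medskip
\emph{The case $(k,p,n)=(3,1,5)$.} Now $G=(1,x)$ and $W=G^\perp$. By \eqref{eq:tr}, the three remaining entries of $\xi$ are algebraically independent. Let $U=\{u\in\C^5:1^\T u=0\}$, with a rational basis. No nonzero homogeneous polynomial on $U$ with rational coefficients vanishes at the centered version of $\xi$, or at that of $x$.

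Each member of $S$ is $\sigma\xi$ for a unique permutation $\sigma$, and \eqref{eq:bal} reads $\sum_\sigma a(\sigma\xi)\sigma=0$. By minimality this is the only linear relation among these matrices, up to scale. Their differences annihilate $1$, and span a space $\A$ of operators on $U$ with $\dim\A=|S|-2$. Since $\dim\A\xi=3$, the minors of order four vanish identically, and
\begin{equation}\label{eq:rank}
\dim\A u\le3\qquad(u\in U).
\end{equation}

We first show that $\dim\A\ge4$. Otherwise $|S|=5$, and the weights of one sign belong to at most two permutations $\sigma$ and $\tau$. Each of the five matrices is then supported within the support of $\sigma+\tau$, and so equals $\sigma$ times a product of some of the cycles of $\sigma^{-1}\tau$. A permutation of five objects has at most two nontrivial cycles. Hence $|S|\le4$, a contradiction.

Let $\mathcal Z=\{u\in U:\dim\A u\le2\}$. With lines and planes meaning linear subspaces, we claim that

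(a) $\mathcal Z$ lies in the union of a hyperplane and a line, or in the union of two planes;

(b) if $\dim\A=6$, then $\mathcal Z=\{0\}$.

\noindent Choose linearly independent rational $A_1,\ldots,A_4\in\A$ such that $\Omega(u)=(A_1u,\ldots,A_4u)$ has rank three at $\xi$. The adjugate of this $4\times4$ matrix has cubic entries and generic rank one. By unique factorization,
\[
\mathrm{adj}\,\Omega(u)=c(u)\,\ell(u)\,q(u)^\T,\qquad\deg c+\deg\ell+\deg q=3,
\]
where $c$ is a homogeneous polynomial, and each of $\ell$ and $q$ is a vector of homogeneous polynomials with no common factor, all with rational coefficients. We have $\sum_j\ell_j(u)A_ju=0$, so $\deg\ell\ge1$. By \eqref{eq:rank}, $q(u)^\T Au=0$ for all $A\in\A$. At $\xi$, the functional $q$ annihilates $W$ and is a nonzero multiple of $x$. It follows that the coordinates of $q$ satisfy no homogeneous polynomial relation over $\Q$, and hence none over $\C$. In particular, $\deg q$ is one or two.

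Suppose that $\deg q=1$. Then $q$ is invertible, and the forms $q(u')^\T Au$ identify $\A$ with a subspace of the six-dimensional space of alternating forms on $U$. A nonzero $u$ belongs to $\mathcal Z$ exactly when some nonzero $u\wedge u'$ lies in the annihilator of this subspace. The annihilator has dimension $6-\dim\A\le2$, which gives (b). The decomposable elements of $\wedge^2U$ are the zeros of a quadratic form. So the annihilator either contains at most two of them, up to scale, or is spanned by elements $u_0\wedge u_1$ and $u_0\wedge u_2$. This gives (a).

Suppose that $\deg q=2$, so that $c$ is constant and $\ell$ is linear. After a change of basis in the span of the $A_j$, the forms $\ell_1,\ldots,\ell_r$ are independent and the others are zero, where $2\le r\le4$. Comparing coefficients in $\sum_j\ell_j(u)A_ju=0$ gives
\[
A_ju=\sum_{l\le r}\ell_l(u)v_{jl}\quad(j\le r),\qquad v_{jl}=-v_{lj}\in U .
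\]
The skew-symmetric matrix with entries $q(u)^\T v_{jl}$ therefore annihilates $(\ell_1,\ldots,\ell_r)^\T$. If $r=2$, then $q^\T v_{12}=0$ is a forbidden relation. If $r=4$, the $v_{jl}$ span $U$, since otherwise the direction of $q$ would be constant. The Pfaffian is a nondegenerate quadratic form in six variables, so it does not vanish identically on a subspace of dimension four, and we again get a forbidden relation. Thus $r=3$, and
\[
(q^\T v_{23},\,q^\T v_{31},\,q^\T v_{12})=\mu\,(\ell_1,\ell_2,\ell_3)
\]
for a linear form $\mu$, which is nonzero because $q$ satisfies no linear relation. In suitable coordinates $q=(\mu\ell_1,\mu\ell_2,\mu\ell_3,Q)^\T$, where $\mu$ does not divide $Q$. For $A\in\A$, the equation $q(u)^\T Au=0$ forces the fourth coordinate of $Au$ to be a multiple of $\mu$. The solutions with fourth coordinate zero form a space of dimension three. Hence $\dim\A=4$, and (b) is vacuous. As the adjugate vanishes on $\mathcal Z$, we have $\mathcal Z\subset\{\mu=0\}\cup\{\ell=0\}$, which gives (a).

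Let $e_1,\ldots,e_5$ be the standard basis of $\C^5$. Any four of their centered versions are linearly independent. By (a), $\dim\A e_j=3$ for some $j$. For such a $j$, the entry $\xi_j$ occupies exactly four positions among the members of $S$; let $i$ be the fifth. Divide $S$ into four classes according to the position of $\xi_j$.

If $\sigma\xi$ and $\tau\xi$ are in the same class, then $A=\sigma-\tau$ annihilates $e_j$. Its range lies in $\A e_j$. Indeed, if $Au\notin\A e_j$, then $\A(e_j+\epsilon u)$ would have dimension four for small $\epsilon\ne0$, contrary to \eqref{eq:rank}. So the members of a class agree in position $i$ as well, and can differ only in three fixed positions. Since the entries of $x$ are distinct, the vectors of $W$ supported on three given positions form a line, spanned by a vector with three nonzero entries. A line meets a sphere in at most two points. By \eqref{eq:bal}, each class thus has exactly two members, and these agree in exactly two positions.

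It follows that $|S|=8$ and $\dim\A=6$. By (b), the preceding argument applies to all five values of $j$. Fix $\zeta\in S$. For each position exactly one other member agrees with $\zeta$ there, and that member agrees with $\zeta$ in exactly two positions. This divides five positions into pairs, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:lower}
Let $\phi$ be unbiased within $\mathcal P_\nu$. Let $h$ be the average of $\phi-\alpha$ over the permutations of the observations, and put $\theta(P)=\int h\,dP^n$.

Take a null distribution $P\in\mathcal P_\nu$ and a set $D$ with $0<\mathrm{pr}(X\in D)<1$. For $\epsilon\ne0$, the distribution of $\{X,Y+\epsilon1_D(X)\}$ is an alternative. Otherwise, comparing conditional medians, we would have $1_D(X)=g(X)^\T\gamma$ almost surely for some $\gamma$, whereas $g(X)^\T\gamma$ is constant or has a density. These alternatives converge to $P$ in total variation as $\epsilon\to0$. Hence $\theta(P)=0$, and $\theta\ge0$ throughout $\mathcal P_\nu$.

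If $u$ is bounded and $\int u\,dP=0$, then $(1+\epsilon u)P\in\mathcal P_\nu$ for small $\epsilon$ of either sign. So $\theta\{(1+\epsilon u)P\}$ has derivative zero at $\epsilon=0$. Thus $\int h(z,\cdot)\,dP^{n-1}$ is $P$-almost surely constant, and the constant is $\theta(P)=0$.

Write $h=h(x,y)$, with $x=(x_1,\ldots,x_n)$ and $y\in\R^n$, and let $G$ be the design matrix of $x$. Apply the last conclusion to the density $a(x_1)f\{y_1-g(x_1)^\T\beta\}$, where $a$ and $f$ are positive exactly on $\{\|g\|\le R\}$ and $[-R,R]$. For integrable $a_1$ and $f_1$ supported on these sets,
\[
\int h(x,G\beta+\eta)\,a_1(x_1)f_1(\eta_1)\prod_{i=2}^na(x_i)f(\eta_i)\;d\nu^n(x)\,d\eta=0 .
\]
As $R$ is arbitrary, approximation in $L_1$ extends this to all integrable $a_1,f_1$ and all nonnegative integrable $a,f$. Substitute $a=\sum_{i\ge2}s_ia_i$ and $f=\sum_{i\ge2}t_if_i$, and extract the coefficient of $\prod_{i\ge2}s_it_i$. The function $h(x,G\beta+\eta)$ is invariant under simultaneous permutations of $x$ and $\eta$. We conclude that $\sum_{\pi\in\Gamma_1}h(x,G\beta+\pi\eta)$ integrates to zero against every product $\prod_ia_i(x_i)f_i(\eta_i)$, and so vanishes almost everywhere. By symmetry, the same holds for each $\Gamma_i$.

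Therefore, for almost every $x$, the function $F=h(x,\cdot)$ satisfies \eqref{eq:orbit} for all rational $\beta$. It does so for all $\beta$, since translation is weak$^*$ continuous on $L_\infty$. By Condition~\ref{c:X}, the last $p$ columns of $G$ have algebraically independent entries for almost every $x$. As $n\le2d+1=2p+3$, Lemmas~\ref{lem:spec} and \ref{lem:comb} give $F=0$. Thus $h=0$ almost everywhere. \qed

\section{Appendix B}\label{AppB}
\subsection{Proof of Theorem~\ref{thm:char}}
By Lemma~\ref{lem:id}, it remains to deduce $H_0$ from \eqref{eq:id}.

(i) Let $N=d+1$. For almost every $(x_1,\ldots,x_N)$, the identity \eqref{eq:id} holds for all orderings of the points, each $c_j=c_{x_j}$ is nonzero on a dense open set, and $G^\perp$ is spanned by a vector $r$ with no zero entry. Fix such points, and put $a=r_1$ and $b=r_2$.

Apply \eqref{eq:id} with $\xi_3=s$ and $\xi_j-\xi_{j+1}=tr_j$, and then again with the first two points interchanged. This gives
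\begin{align*}
c_1(s+ta+tb)\,c_2(s+tb)\,C&=c_1(s+tb)\,c_2(s)\,C',\\
c_2(s+ta+tb)\,c_1(s+ta)\,C&=c_2(s+ta)\,c_1(s)\,C',
\end{align*}
where $C=\prod_{j\ge3}c_j(\xi_j)$ and $C'=\prod_{j\ge3}c_j(\xi_{j+1})$. The product $CC'$ is nonzero on a dense set of $(s,t)$, so we may cross-multiply and cancel it by continuity. Hence the ratio $R=c_1/c_2$, defined on the dense open set $D=\{c_1c_2\ne0\}$, satisfies
\begin{equation}\label{eq:R}
R(s+ta+tb)\,R(s)=R(s+ta)\,R(s+tb)
\end{equation}
whenever all four arguments lie in $D$. Changing the sign of $a$ or $b$ amounts to a shift of $s$, so we may take $a,b>0$.

We now use the finite difference method of characterization theory \citep{KLR73}. Near zero $\log R$ is continuous, and its mixed second difference vanishes by \eqref{eq:R}. Dividing by $t^2$ and letting $t\to0$ shows that $(\log R)''=0$ there, in the sense of distributions. Since $R(0)=1$ and $R(-s)=\overline{R(s)}$, we get $R(s)=e^{\ii\mu s}$ near zero, for some real $\mu$.

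Let $[-T,T]$ be the largest symmetric interval on which $c_1(s)=e^{\ii\mu s}c_2(s)$, and suppose that $T<\infty$. If $u\in D$ exceeds $T$ by less than $T\min(a,b)/(a+b)$, then $u-ta$, $u-tb$ and $u-ta-tb$ lie in $(0,T)$ for all $t$ in some open interval. For some such $t$ they also lie in $D$, and \eqref{eq:R} gives $R(u)=e^{\ii\mu u}$. By continuity and conjugate symmetry, this contradicts the choice of $T$.

So almost every two conditional distributions are translates of each other. Therefore $c_x(t)=e^{\ii t\mu(x)}c(t)$ for almost every $x$, where $\mu(x)$ is the smallest conditional median and $c$ is a fixed characteristic function. Substituting in \eqref{eq:id}, with $s=0$ and $t$ small, gives $\sum_jr_j\mu(x_j)=0$. Fix typical $x_1,\ldots,x_d$, and choose $\beta$ with $g(x_j)^\T\beta=\mu(x_j)$ for $j\le d$. Then $\mu(x_{d+1})=g(x_{d+1})^\T\beta$ for almost every $x_{d+1}$, and $H_0$ holds.

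(ii) Regard $g(X)$, paired with the conditional distribution of $Y$ given $X$, as a random element of a Polish space, using the weak topology for the second component. Let $\mathcal S$ be the support of its distribution. For $a\in\mathcal S$, write $g_a$ for the first component and $c_a$ for the characteristic function of the second. Let $V$ be the span of the differences $g_a-g_b$. We claim that, for any $a_j,b_j\in\mathcal S$,
\begin{equation}\label{eq:pairs}
\prod_{j=1}^mc_{a_j}(\lambda_j)=\prod_{j=1}^mc_{b_j}(\lambda_j)\quad\text{whenever}\quad\sum_{j=1}^m\lambda_j(g_{a_j}-g_{b_j})=0 .
\end{equation}
By appending pairs with $\lambda_j=0$, we may assume that $2m>d$ and that these differences span $V$. Apply \eqref{eq:id} to the points $(b_1,a_1,\ldots,b_m,a_m)$, with $\xi=(0,\lambda_1,\ldots,0,\lambda_m)$. This proves \eqref{eq:pairs} on a dense subset of $\mathcal S^{2m}$. Because the differences span $V$, a small change of the points within $\mathcal S$ can be offset by a small change of the $\lambda_j$ that preserves the constraint. As $c_a(\lambda)$ is jointly continuous, the claim follows.

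Every $v\in V$ can be written as $\sum_j\lambda_j(g_{a_j}-g_{b_j})$ with all $c_{a_j}(\lambda_j)$ and $c_{b_j}(\lambda_j)$ nonzero, by splitting the coefficients into small equal parts. Put $\chi(v)=\prod_jc_{a_j}(\lambda_j)/c_{b_j}(\lambda_j)$. By \eqref{eq:pairs}, this does not depend on the representation. It satisfies $\chi(v+v')=\chi(v)\chi(v')$ and $\chi(-v)=\overline{\chi(v)}$. Using a fixed basis of differences, we see that it is continuous at zero. Hence $\chi(v)=\exp(\ii v^\T\beta)$ for some $\beta\in\R^d$. A last application of \eqref{eq:pairs} gives $c_a(\lambda)=c_b(\lambda)\chi\{\lambda(g_a-g_b)\}$ for all $a$, $b$ and $\lambda$. Thus $c_a(\lambda)\exp(-\ii\lambda g_a^\T\beta)$ does not depend on $a$, which is $H_0$. \qed

\subsection{Proof of Theorem~\ref{thm:never}}
We hide a change of phase behind a gap in the spectrum. The same mechanism prevents a function from being determined, up to translation, by its correlations of a given order; see \citet{JK03}.

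Let $\epsilon=1/(12n)$. Choose $u(x)=g(x)^\T\gamma$ so that $0$ and $1$ are in the support of $u(X)$ under $\nu$. Let $X$ have the distribution $\nu$ conditioned on $u(X)$ being within $\epsilon$ of $\{0,1\}$, and let $j(x)\in\{0,1\}$ be the integer nearest to $u(x)$. Take an even Schwartz probability density $f$ whose characteristic function is supported in $(-\epsilon,\epsilon)$. Then
\[
f_j(y)=f(y)\{1+(-1)^j\cos y\}\qquad(j=0,1)
\]
are distinct even probability densities, so neither is a translate of the other. Let $Q$ be the alternative under which $Y$ has conditional density $f_{j(X)}$. For $t\in\R$, let $P_t$ be the null distribution under which $Y=tu(X)+\eta$ and $\eta$ has density $f_0$.

The characteristic functions $\hat f_0(s)$ and $\hat f_1(s)$ vanish unless $s$ is within $\epsilon$ of some $m\in\{-1,0,1\}$, and then $\hat f_1(s)=(-1)^m\hat f_0(s)$. If each $\xi_i$ is within $\epsilon$ of such an $m_i$, then $\sum_iu(x_i)\xi_i$ is within $3n\epsilon=1/4$ of the integer $\sum_ij(x_i)m_i$. Choose a real even Schwartz function $w$ such that $\int w(t)e^{\ii ts}\,dt=(-1)^l$ whenever $|s-l|\le1/4$, for each integer $|l|\le n$. Then, for all $\xi\in\R^n$,
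\[
\prod_{i=1}^n\hat f_{j(x_i)}(\xi_i)=\int w(t)\prod_{i=1}^n\big\{e^{\ii tu(x_i)\xi_i}\hat f_0(\xi_i)\big\}\,dt .
\]
Hence $Q^n=\int w(t)P_t^n\,dt$, where $\int w(t)\,dt=1$. A similar test has power $\alpha$ at each $P_t$. So does an unbiased test, by the approximation at the start of Section~\ref{sec:lower}. In either case the power at $Q$ is $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}
For blocks of length $N$, put $\delta_N(\omega)=\E\{k(\omega,U^+)-k(\omega,U^-)\}$. This is the convolution of a Gaussian function with the difference of two probability measures. It is real analytic, and is identically zero if and only if $\theta_N=0$. So if $\theta_N>0$, then $\delta_N\ne0$ almost everywhere.

Given $\omega_j$, the tosses in group $j$ are independent, with success probability $\{1+\delta_{d+j}(\omega_j)\}/2$. Consider the absolute deviation of the proportion of successes from $1/2$. With at least two tosses it takes at least two values. Its likelihood ratio, for any other success probability in $(0,1)$ against $1/2$, is a multiple of a hyperbolic cosine and is strictly increasing. Therefore the $j$th binomial test rejects with probability $\alpha_J=1-(1-\alpha)^{1/J}$ if $\theta_{d+j}=0$, and with larger probability otherwise. The groups are independent, so the finite-sample assertions follow from Lemma~\ref{lem:id} and Theorem~\ref{thm:char}(i).

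Under any alternative, $\theta_{d+j}>0$ for some fixed $j$, by Theorem~\ref{thm:char}(ii). Let $t>0$. For at least $2J$ fair tosses, Hoeffding's inequality bounds the probability of a deviation of at least $t$ by $2\exp(-4Jt^2)$. This is eventually smaller than $\alpha/J\le\alpha_J$. Hence, for large $n$, the $j$th test rejects whenever its deviation is at least $t$. Given $\omega_j$, the deviation converges in probability to $|\delta_{d+j}(\omega_j)|/2$, which is almost surely positive. Dominated convergence completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:high}}
We construct two functions with the same null expectation, of which one is close to one under the alternative and the other is small everywhere.

\begin{lemma}\label{lem:F}
For each $m\times d$ matrix $G$ with first column $1$, and each unit vector $z\in G^\perp$, there are functions $F^+,F^-:\R^m\to[0,1]$, measurable in $(G,z,y)$ and lower semicontinuous in $y$, with the following properties.

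{\em (i)} $\E\{F^+(G\beta+\eta)\}=\E\{F^-(G\beta+\eta)\}$ for all $\beta$ and all exchangeable $\eta$.

{\em (ii)} Fix $\kappa<1$ and $\rho>0$. Along any sequence with $d\le\kappa m$ and $|z|_\infty\to0$, we have $\sup_yF^-(y)\to0$, and $F^+(y)\to1$ uniformly on the set $\{y:|z^\T y|\ge\rho\|y-\bar y1\|>0\}$.
\end{lemma}

The theorem follows quickly. For a sample of size $m$, put $f=F^+(\mathbf Y)-F^-(\mathbf Y)$ if $M\mathbf v\ne0$ and $\sup_yF^-(y)\le\alpha$, and put $f=0$ otherwise. This choice depends only on the predictors, and is measurable by lower semicontinuity. Then $-\alpha\le f\le1$, and $\E(f)=0$ under $H_0$. Under the assumptions of the theorem, $\E(f)\to1$. Compute $f_1$ and $f_2$ from two disjoint samples of size $m$, and let
\[
\phi=\alpha+(1-\alpha)f_1f_2 .
\]
Then $0\le\phi\le1$, and the power of $\phi$ is $\alpha+(1-\alpha)\{\E(f)\}^2$. It remains to prove the lemma.

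\subsubsection{Construction and exactness}
Put $B=\lfloor m^{1/4}\rfloor$ and $\lambda=(B^{-1}+|z|_\infty^2)^{1/4}$. Assign each index $i$ to a class $b(i)$, uniform on $\{1,\ldots,B\}$, and give it a mark $t_i$, uniform on $(0,1)$, all independently. Write $1_b$ for the indicator vector of class $b$, and $y^{(b)}$ for the vector that equals $y$ on class $b$ and zero elsewhere.

Let $M_*$ be the projection onto the vectors of $G^\perp$ that are orthogonal to every $1_b$. Put $z_*=M_*z$, and let $\tau_b$ be the sum of the diagonal entries of $M_*$ over class $b$. Let $w_i=6z_{*i}/\tau_{b(i)}$, with $0/0=0$. For distinct $i$ and $j$ in the same class, let $K_{ij}$ be $1/2$ minus the fractional part of $t_i-t_j$, and let $K_{ij}=0$ otherwise. The matrix $K$ is almost surely skew-symmetric. Define
\[
r=z_*+M_*K^\T w,\qquad\xi^\pm=Kr\pm r/2,\qquad s(y)^2=\sum_b\{1_b^\T(y-\bar y1)\}^2 .
\]
Here $s(y)$ is the usual hashing estimate of $\|y-\bar y1\|$. With the probability taken over the classes and marks, put
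\[
F^\pm(y)=\mathrm{pr}\big\{|(y-\bar y1)^\T\xi^\pm|>\lambda^{1/2}s(y)\big\}.
\]
These functions are lower semicontinuous by Fatou's lemma.

Since $r$ sums to zero over each class, with sums over the class of $i$ we have
\[
\xi_i^+=\sum_jt_jr_j+\sum_{j:\,t_j\le t_i}r_j,\qquad\xi_i^-=\sum_jt_jr_j+\sum_{j:\,t_j<t_i}r_j .
\]
Thus $\xi^-$ is obtained from $\xi^+$ by a cyclic shift within each class, and $G^\T(\xi^+-\xi^-)=G^\T r=0$. If $y=G\beta+\eta$, permuting $\eta$ within classes changes neither $\bar y$ nor $s(y)$. This proves (i).

\subsubsection{Estimates for the classes}
For (ii) we may assume that $\bar y=0$ and $\|y\|=1$, since $F^\pm$ is invariant under location and scale changes and vanishes at constant vectors. All bounds below are uniform in $y$, and $\lesssim$ hides constants that depend only on $\kappa$. Put $L=m/B$.

Let $v_i\in\R^B$ be the $b(i)$th standard basis vector, centered. The $v_i$ are independent, have mean zero and norm at most one, and have covariance $\Pi/B$, where $\Pi$ is the centering projection. The variable $s(y)^2=\sum_{i,j}y_iy_jv_i^\T v_j$ has mean $1-1/B$ and variance at most $2/B$. Hence $s(y)\to1$ in probability, and likewise $s(z)\to1$.

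The Gram matrix of the vectors $M1_b$ is $\Lambda=\sum_{i,j}M_{ij}v_iv_j^\T$. It satisfies $\Lambda1=0$ and $\E(\Lambda)=\mathrm{tr}(M)\Pi/B$, and the expected squared Frobenius norm of $\Lambda-\E(\Lambda)$ is at most $2m$. As $m^{1/2}=o(L)$, we have $\Lambda\ge(1-\kappa)L\Pi/2$ with probability tending to one. The vector $z-z_*$ is the projection of $z$ onto the span of the $M1_b$. On this event, therefore, $\|z-z_*\|^2\lesssim s(z)^2/L$. Also $\E(\sum_b\|z^{(b)}\|^4)\le\lambda^4$. Consequently
\begin{equation}\label{eq:delta}
\|z-z_*\|=O_p(\lambda),\qquad\delta=\max_b\|z_*^{(b)}\|=O_p(\lambda).
\end{equation}

The size of a class has mean $L$, and the sum of the $M_{ii}$ over a class has mean at least $(1-\kappa)L$. Both have variance at most $L$. The latter sum exceeds $\tau_b$ by at most $B$, because $M-M_*$ is a projection of rank at most $B$. Since $B/L\to0$, Chebyshev's inequality and a union bound show that, with probability tending to one, every class has at most $2L$ members and has $\tau_b\ge(1-\kappa)L/3$. On this event $\|w\|\lesssim1/L$ and $\max_b\|w^{(b)}\|\lesssim\delta/L$.

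\subsubsection{Estimates for the marks}
Now condition on classes for which this event occurs. The entries $K_{ij}$, with $i<j$ in the same class, are pairwise independent, with mean zero and variance $1/12$. So for fixed vectors $u$ and $u'$,
\begin{equation}\label{eq:bil}
\E\{(u^\T Ku')^2\}\le\sum_b\|u^{(b)}\|^2\|u'^{(b)}\|^2 .
\end{equation}
Write
\[
y^\T\xi^-=y^\T Kz_*-\tfrac12y^\T M_*K^\T w+\big(Q-\tfrac12y^\T z_*\big),\qquad Q=y^\T KM_*K^\T w .
\]
By \eqref{eq:bil}, the first two terms have second moments $\lesssim\delta^2$.

Let $M^\circ$ be the part of $M_*$ that lies within classes; its operator norm is at most one. Direct calculation gives $\E(KM_*K^\T)=\{\mathrm{diag}(\tau_{b(i)})-M^\circ\}/12$. By the choice of $w$,
\[
\E(Q)=\tfrac12y^\T z_*+O(1/L).
\]

To bound the variance, put $u_b=K^\T y^{(b)}$ and $u_b'=K^\T w^{(b)}$, so that $Q=\sum_{b,c}u_b^\T M_*u_c'$. The pairs $(u_b,u_b')$ are independent and have mean zero. Given $t_i$, the $i$th entry of $u_b$ is a sum of independent centered terms bounded by the $|y_j^{(b)}|$. Hence $\E(\|u_b\|^4)\lesssim L^2\|y^{(b)}\|^4$, and similarly for $u_b'$. The sum of the terms with $b=c$ therefore has variance at most
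\[
\sum_b\E(\|u_b\|^2\|u_b'\|^2)\lesssim L^2\sum_b\|y^{(b)}\|^2\|w^{(b)}\|^2\lesssim\delta^2 .
\]
The terms with $b\ne c$ are centered, and are uncorrelated for different unordered pairs $\{b,c\}$. Applying \eqref{eq:bil} conditionally on $u_b$, we bound the variance of their sum by
\[
2\sum_b\E(\|u_b\|^2)\max_c\|w^{(c)}\|^2\lesssim\delta^2/L .
\]

Together with \eqref{eq:delta} and $1/L\le\lambda$, these estimates give
\[
y^\T\xi^-=O_p(\lambda),\qquad y^\T\xi^+=y^\T\xi^-+y^\T z_*+y^\T M_*K^\T w=y^\T z+O_p(\lambda),
\]
uniformly in $y$. Since $s(y)\to1$ in probability and $\lambda\to0$, part (ii) of Lemma~\ref{lem:F} follows. \qed

\end{document}
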